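# How Much Covariate-Shifted Data Augmentation Can Increase Test Error and What It Takes to Fix It

Claude

*Autonomous unpublished manuscript*

## Abstract

Correctly labeled extra data can raise the test error of a minimum norm interpolant. This is known to require a true model of larger norm than the interpolant, by a margin that depends on the extra data. We turn this necessary condition into a two-sided law. For every training set, test covariance and true model, we determine the largest total increase in bias that $T$ rounds of augmentation can cause, up to an additive term that does not grow with $T$ or the dimension. The worst-case growth is logarithmic in $T$, with sharp constant $1/(2\pi)$, and for one round we find the optimal constant exactly. No interpolating procedure that is ignorant of the test covariance avoids the logarithm. We also determine how much unlabeled Gaussian data X-regularization needs to remove it.

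## 1 Introduction

Covariate-shifted data augmentation adds arbitrary inputs to a training set, with targets from the true model. How much damage can such data do? Anonymous (2019, Theorem 1) characterized when one augmentation increases the bias of the minimum norm interpolant in linear regression. They also showed that an increase of $c$ forces

$$\|\theta^\star\|^2-\|\hat\theta_{\rm std}\|^2\ge\gamma c, \tag{1}$$

where $\theta^\star$ is the true model and $\hat\theta_{\rm std}$ is the interpolant before augmentation. These results also appear as Theorem 1 and Proposition 1 of Raghunathan et al. (2020).

The constant $\gamma$ in (1) depends on the added points, and (1) does not say whether a given complex model can actually be hurt. Moreover, augmentation is usually repeated: adversarial training alternates between adding points and refitting. Applying a one-round bound $T$ times allows the damage to grow linearly in $T$. The damage does accumulate. In Section 3.1.1 we give an example in which the bias always lies in $[0,2]$, yet its increases sum to about $\frac1\pi\log T$.

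Our main result, Theorem 1, determines the largest possible sum of the increases. Up to an additive term that does not grow with $T$, it is the left side of (1) times an explicit function of the spectrum of the test covariance. The upper bound holds for all augmentations. The lower bound holds for *every* true model, so it is a converse to (1). It is realized by adversarial training with arbitrarily small label-preserving perturbations, and approached by i.i.d. samples from a shifted Gaussian. For one round we compute the best $\gamma$ that is valid for all augmentations (Proposition 1). The law extends to ridge regression, where we also control the variance (Theorem 2).

We then ask how to avoid the damage. No interpolating procedure improves on the leading term without information on the test covariance (Theorem 3). Every non-quadratic regularizer $\sum_i\psi(\theta_i)$, with $\psi$ differentiable and strictly convex, does far worse: $\log T$ becomes at least $\sqrt T$ (Theorem 4). X-regularization with an estimated covariance does succeed, and we find its sharp unlabeled sample size for Gaussian inputs (Theorem 5).

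## 2 Setting

**Well-specified linear regression.** An input $x\in\mathbb R^d$ has target $x^\top\theta^\star$ plus independent noise of mean zero and variance $\sigma^2$. The design is fixed. Test inputs have second moment matrix $\Sigma\succeq0$. The risk of an estimator is $R(\hat\theta)=B(\hat\theta)+V(\hat\theta)$, where

$$B(\hat\theta)=(\mathbb E\hat\theta-\theta^\star)^\top\Sigma(\mathbb E\hat\theta-\theta^\star),\qquad V(\hat\theta)=\operatorname{tr}(\Sigma\operatorname{Cov}\hat\theta).$$

Vector norms are Euclidean and logarithms are natural.

**Repeated augmentation.** We start from $X_0=X_{\rm std}$. In round $t=1,\dots,T$, an arbitrary finite batch of rows is appended to $X_{t-1}$ to form $X_t$, with targets $Y_t$. The minimum norm estimator is $\hat\theta_t=X_t^\dagger Y_t$, and $\hat\theta_{\rm std}=\hat\theta_0$. If $\Pi_t$ is the orthogonal projection onto $\operatorname{Ker}X_t$, then

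$$B_t:=B(\hat\theta_t)=e_t^\top\Sigma e_t,\qquad e_t:=\Pi_t\theta^\star .$$

Other Mahalanobis norms reduce to this case by a linear change of variables. For noiseless targets the bias is the risk, and our upper bounds also cover batches chosen adaptively.

**Total harm.** The *total harm* of a sequence $a_0,\dots,a_T$ is $\sum_{t=1}^T(a_t-a_{t-1})_+$. We write $H_T$ for the total harm of $B_0,\dots,B_T$, and $H_T^\star(\theta^\star)$ for its supremum over all choices of batches. Thus $H_T=0$ exactly when every round is safe, and $H_1$ is the quantity $c$ in (1). The *complexity gap* is

$$G:=\|e_0\|^2=\|\theta^\star\|^2-\|\mathbb E\hat\theta_{\rm std}\|^2 .$$

**The unobserved spectrum.** Let $N=\operatorname{Ker}X_{\rm std}$ and $r=\dim N$. We assume $r\ge2$, since otherwise the bias cannot increase. Let $\lambda_1\ge\dots\ge\lambda_r\ge0$ be the eigenvalues of $\Sigma_N$, the restriction of the quadratic form $\Sigma$ to $N$. Put

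$$\delta_j=\lambda_j-\lambda_{r+1-j},\qquad k=\min\{\lceil T/2\rceil,\lfloor r/2\rfloor\},\qquad S_T=\frac1\pi\sum_{j=1}^k\frac{\delta_j}{2j-1}. \tag{2}$$

Finally, for $\lambda,\tau\ge0$ let

$$F(\lambda,\tau)=\sqrt{\tau^2+\lambda^2/4}-\lambda/2,\qquad L(T)=0.7+\frac{\log T}{2\pi}.$$

The function $F$ behaves like $\tau$ when $\tau\gg\lambda$, and like $\tau^2/\lambda$ when $\tau\ll\lambda$.

## 3 Predictive risk under repeated augmentation

### 3.1 Predictive bias

#### 3.1.1 An example where the harm accumulates

Take $d=T=2k$, $X_{\rm std}=0$ and $\theta^\star=d^{-1/2}(1,\dots,1)$. Let $\Sigma$ have unit diagonal and entries

$$\Sigma_{st}=\Sigma_{ts}=\frac{2}{\pi(s-t)}\qquad(s\text{ odd},\ t\text{ even}),$$

with zeros elsewhere. The odd–even block is a finite section of the Toeplitz matrix with symbol $ie^{i\omega/2}$, $0<\omega<2\pi$. It therefore has norm at most one, so $0\preceq\Sigma\preceq2I$.

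In round $s$, add the $s$th coordinate vector. This sets coordinate $s$ of the error to zero, so the parameter error falls in every round. Nevertheless, for every odd $s$,

$$B_s-B_{s-1}=-\frac1d\Big(1+2\sum_{t>s}\Sigma_{st}\Big)=\frac1d\Big(\frac4\pi\sum_{j=1}^{(d-s+1)/2}\frac1{2j-1}-1\Big)>0 .$$

The bias falls in the even rounds, and summing gives $H_T=\frac1\pi\log T+O(1)$. Each odd coordinate of the error was partly cancelling the effect of all later even coordinates, and learning it removes the cancellation.

#### 3.1.2 General characterization

**Theorem 1.** *Fix $X_{\rm std}$, $\Sigma$ and $T\ge1$.*

*(a) For every $\theta^\star$,*

$$F\big(\lambda_1,(S_T-\delta_1)_+\big)\,G\ \le\ H_T^\star(\theta^\star)\ \le\ F\big(\lambda_r,S_T+\tfrac38\delta_1\big)\,G. \tag{3}$$

*In particular,*

$$\big|H_T^\star(\theta^\star)-F(\lambda_1,S_T)\,G\big|\le\delta_1G, \tag{4}$$

*and the ratio of the two bounds in (3) tends to one as $S_T/\delta_1\to\infty$.*

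*(b) For every $G>0$, some $\theta^\star$ with gap $G$ has $H_T^\star(\theta^\star)\ge F(\lambda_1,S_T)G$. This is at least $1/20$ of the upper bound in (3).*

*Both lower bounds use one new point per round.*

The proof is in Appendix A. By (4), the true model affects the worst-case harm only through its complexity gap, up to an error $\delta_1G$. Its alignment with the eigenvectors of $\Sigma$, which decides whether a single augmentation hurts, is confined to this error term. Part (b) determines the worst case over $\theta^\star$ within a universal factor for every spectrum and every $T$.

**Corollary 1.** *Every sequence of $T$ augmentations satisfies $H_T\le\delta_1L(T)\,G$. The constant $1/(2\pi)$ in $L(T)$ cannot be reduced.*

Thus (1) holds for the total harm with $\gamma=1/(\delta_1L(T))$, whatever points are added. For one round the optimal constant has a closed form.

**Proposition 1.** *The maximum of $(B_1-B_0)/G$, over all batches and all $\theta^\star$ with $G>0$, is*

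$$\frac{\sqrt{(\lambda_1+\lambda_r)^2+3\delta_1^2}-(\lambda_1+\lambda_r)}{3}\ \le\ \frac{\delta_1}{3}.$$

*Equality holds when $\lambda_r=0$.*

For example, $X_{\rm std}=0$, $\Sigma=\operatorname{diag}(1,0)$, $\theta^\star=(1,2\sqrt2)$ and the new point $(-1,\sqrt2)$ give $G=9$, $B_0=1$ and $B_1=4$. In contrast, no single round hurts when $e_0$ is a top eigenvector of $\Sigma_N$. An error of order $\delta_1G$ in (4) is therefore unavoidable.

#### 3.1.3 Revisiting adversarial training and random augmentation

The harmful sequences in Theorem 1 can be produced by ordinary augmentation schemes.

**Proposition 2.** *Consider either lower bound of Theorem 1, and let $\varepsilon>0$.*

*(a) Suppose the targets are noiseless and $\hat\theta_{\rm std}\neq0$. Let $x$ be a row of $X_{\rm std}$. There is a finite set of points within distance $\varepsilon$ of $x$, all with the same label as $x$, such that repeatedly adding the point with the largest absolute residual and refitting achieves the bound.*

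*(b) There is a Gaussian distribution such that, if each round adds one independent sample from it, the total harm of the averaged curve $\mathbb EB_0,\dots,\mathbb EB_T$ is at least the bound minus $\varepsilon$.*

### 3.2 Ridge regression and predictive variance

With noisy targets, nearly collinear points can make the variance of an interpolant arbitrarily large. To control the whole risk we use ridge regression with a fixed penalty $\nu>0$:

$$\hat\theta^\nu_t=(X_t^\top X_t+\nu I)^{-1}X_t^\top Y_t,\qquad Q_t=\nu(X_t^\top X_t+\nu I)^{-1}.$$

Here $X_{\rm std}$ may have any rank. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $Q_0^{1/2}\Sigma Q_0^{1/2}$, and put

$$G^\nu=\theta^{\star\top}Q_0\theta^\star,\qquad S_T^\nu=\frac1\pi\sum_{j=1}^{\min\{\lceil T/2\rceil,d\}}\frac{\mu_j}{2j-1}.$$

**Theorem 2.** *For every $\theta^\star$, the supremum over augmentations of the total harm of $B(\hat\theta_t^\nu)$ is within $\mu_1G^\nu$ of $F(\mu_1,S_T^\nu)G^\nu$. For every sequence of augmentations, the total harm of the risk $R(\hat\theta^\nu_t)$ is at most*

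$$L(T)\Big(\mu_1G^\nu+\frac{\sigma^2}{\nu}\operatorname{tr}(\Sigma Q_0)\Big).$$

The proof is in Appendix B. The eigenvalues themselves now replace the gaps $\delta_j$. So an isotropic test covariance, which keeps the bias of the interpolant from rising, does not protect ridge regression. With $\Sigma=I$, $X_{\rm std}=0$ and $d\ge T$, the worst-case total harm of the ridge bias is $(\frac1{2\pi}\log T+O(1))\|\theta^\star\|^2$.

### 3.3 Effect of the original training set

Adding rows to $X_{\rm std}$ shrinks $N$, so $G$ and $k$ cannot increase. By Cauchy interlacing, no $\delta_j$ increases and the smallest eigenvalue does not decrease. The upper bound in (3) is therefore nonincreasing as the original training set grows. This quantifies the observation of Anonymous (2019) that augmentation is most dangerous for small samples.

The harm is also limited by the effective rank $\rho=\sum_j\lambda_j/\lambda_1$ of the unobserved covariance. Since the weights in (2) decrease and $\delta_j\le\lambda_j\le\lambda_1$, we have $\pi S_T\le\lambda_1\sum_{j\le\lceil\rho\rceil}(2j-1)^{-1}$. The proof of Corollary 1 then gives

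$$H_T\le\lambda_1L(\lceil\rho\rceil)\,G\qquad\text{for every }T.$$

## 4 Eliminating the increase in bias

In this section the targets are noiseless, and total harm refers to the risk.

### 4.1 Changing the estimator does not suffice

An *interpolating procedure* starts at $\tilde\theta_0=\hat\theta_{\rm std}$ and outputs in round $t$ some $\tilde\theta_t$ with $X_t\tilde\theta_t=Y_t$. It may use the labels seen so far, all inputs including future ones, and internal randomness. It is not told the test covariance.

**Theorem 3.** *Fix the standard data, $\Sigma$, $T$ and $G>0$. There is a sequence of augmentations and a finite family of pairs $(\theta^\star,\Sigma')$ with the following properties. Each $\theta^\star$ fits the standard data and has gap $G$, and each $\Sigma'_N$ has eigenvalues $\lambda_1,\dots,\lambda_r$. Every interpolating procedure has expected total harm at least*

$$(S_T-\lambda_1/2)\,G$$

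*on some pair in the family.*

By (3), the minimum norm interpolant has total harm at most $(S_T+\frac38\delta_1)G$ on every such pair. It is therefore minimax among interpolating procedures up to an additive $\lambda_1G$.

Other inductive biases can be much worse. For a regularizer $\phi$, consider $\theta_t=\operatorname{argmin}\{\phi(\theta):X_t\theta=Y_t\}$.

**Theorem 4.** *(a) Let $\phi(\theta)=\sum_i\psi(\theta_i)$, where $\psi:\mathbb R\to\mathbb R$ is differentiable, strictly convex, minimized at $0$ and not quadratic. There is $c_\psi>0$ such that, for every $T$, some problem with $\Sigma=I$ and $\theta^\star\ne\theta_0$ has total harm at least $c_\psi\sqrt T\,\|\theta^\star-\theta_0\|^2$.*

*(b) If $\phi$ is any $\mu$-strongly convex function with $M$-Lipschitz gradient, the total harm is always at most $2\lambda_1(M/\mu)\sqrt T\,\|\theta^\star-\theta_0\|^2$.*

Part (a) includes minimum $\ell_p$ norm interpolation for every $p\in(1,\infty)$ other than $2$. Within its class of regularizers, logarithmic total harm characterizes the Euclidean norm. Theorems 3 and 4 are proved in Appendix C.

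### 4.2 X-regularization with an estimated covariance

Unlabeled data supply the missing information. Assume $\Sigma\succ0$, and let $\hat\Sigma$ be an estimate that is positive definite on $N$. The X-regularized estimator of Anonymous (2019), with $\hat\Sigma$ in place of $\Sigma$, is

$$\hat\theta^{\rm X}_t=\operatorname{argmin}\big\{(\theta-\hat\theta_{\rm std})^\top\hat\Sigma(\theta-\hat\theta_{\rm std}):X_t\theta=Y_t\big\}.$$

Let $H^{\rm X}_T(\theta^\star)$ be the supremum of its total harm over all augmentations, which may depend on $\hat\Sigma$.

**Theorem 5.** *(a) If $(1-\varepsilon)\hat\Sigma_N\preceq\Sigma_N\preceq(1+\varepsilon)\hat\Sigma_N$ with $0\le\varepsilon\le\frac12$, then*

$$H^{\rm X}_T(\theta^\star)\le16\,\varepsilon^2L(T)^2\,R(\hat\theta_{\rm std}).$$

*(b) Let $\hat\Sigma$ be the empirical second moment matrix of $m$ independent $\mathcal N(0,\Sigma)$ inputs. If $r$, $T$ and $m/r$ tend to infinity, then uniformly in $\theta^\star$,*

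$$H^{\rm X}_T(\theta^\star)=(1+o_P(1))\,F\Big(1,\ \frac2\pi\sqrt{\frac rm}\,\log k\Big)\,R(\hat\theta_{\rm std}).$$

The proof is in Appendix D. The case $\varepsilon=0$ recovers the known safety of X-regularization with the exact covariance. In the regime of (b), the total harm is negligible relative to the initial risk if and only if $m/(r\log^2k)\to\infty$.

## 5 Related work and discussion

**Augmentation and covariate shift.** To our knowledge, the closest results for arbitrary designs are those of Anonymous (2019) and Raghunathan et al. (2020). Lemma 1 below extends their one-round identity. Later work analyzes the risk under particular random designs. This includes interpolation under covariate shift (Mallinar et al., 2024; Song et al., 2024), ridge regression on data mixtures (Wu et al., 2026), and augmented random features (Morisset et al., 2026). Larsen et al. (2026) and Johny (2026) study how correctly labeled insertions affect error rates in classification. These works concern the error of the final fit, while we bound the increases along the whole sequence of fits.

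**Non-monotone learning curves.** Risk can rise with the sample size (Loog et al., 2019; Nakkiran, 2019), and it can rise and fall in prescribed patterns as features are added (Chen et al., 2020). Theorems 1 and 2 limit the total size of the sample-wise rises in well-specified linear regression.

**Triangular truncation.** Our proof draws on classical operator theory. The logarithmic norm of triangular truncation, with the Hilbert matrix as extremal example, appears in Kwapień and Pełczyński (1970). Its constant $1/\pi$ is due to Angelos et al. (1992), and the Fourier expansion of the sign matrix in Lemma 2 follows Mathias (1993). The weights $1/(2j-1)$ are those of the Matsaev ideal, which governs truncation along arbitrary chains of subspaces (Gohberg and Krein, 1970). Operators with kernels of the form $\varphi(\max(x,y))$, which are close to the quadratic form in Lemma 1, were studied by Aleksandrov et al. (2002). Appendix B uses Naimark's dilation (see Paulsen, 2002).

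**Limitations.** Our lower bounds choose the augmentation scheme with knowledge of the problem, and they need the dimension to grow with $T$. They do not say that typical augmentations are this harmful. The threshold in Theorem 5 concerns the plug-in estimator, and other uses of unlabeled data may need fewer samples.

## A Proofs for the minimum norm estimator

### A.1 Preliminaries

Write $h_n=\sum_{j\le n}(2j-1)^{-1}$, so that $\frac12\log n\le h_n\le1+\frac12\log n$. Singular values $s_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. For symmetric matrices we use the von Neumann–Fan inequality

$$\operatorname{tr}(AC)\le\sum_j\lambda_j(A)\lambda_j(C). \tag{5}$$

Equality can always be arranged by conjugating $C$ with an orthogonal matrix.

The number $F(\lambda,\tau)$ is the top eigenvalue of $\begin{pmatrix}-\lambda&\tau\\\tau&0\end{pmatrix}$. Hence

$$\max_{\alpha^2+\beta^2\le G}\,(2\tau\alpha\beta-\lambda\alpha^2)=F(\lambda,\tau)\,G. \tag{6}$$

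For $\tau,G>0$ the maximum is attained with $\alpha,\beta>0$ and $\alpha^2+\beta^2=G$. The function $F$ is nondecreasing and $1$-Lipschitz in $\tau$, and nonincreasing and $\frac12$-Lipschitz in $\lambda$.

For $\tau>0$ we also have $F=\tau^2/D$ with $D=\sqrt{\tau^2+\lambda^2/4}+\lambda/2$. The function $D$ is at least $\max\{\tau,\lambda\}$, is increasing in both arguments, and is $1$-Lipschitz in $\lambda$. So $F\le\min\{\tau,\tau^2/\lambda\}$, and

$$\frac{F(\lambda_r,\tau)}{F(\lambda_1,\tau')}\le\Big(\frac{\tau}{\tau'}\Big)^2\Big(1+\frac{\delta_1}{\tau'}\Big)\qquad(0<\tau'\le\tau). \tag{7}$$

### A.2 An identity for any set of rounds

Put $u_t=e_{t-1}-e_t$ for $t\le T$, and $u_{T+1}=e_T$. Since the kernels are nested, these vectors of $N$ are pairwise orthogonal, and their sum is $e_0$.

Split a nonempty set $\mathcal A\subseteq\{1,\dots,T\}$ into its maximal runs of consecutive rounds $\mathcal A_1<\dots<\mathcal A_\ell$. Then $\ell\le\lceil T/2\rceil$. Let $v_i$ be the sum of $u_t$ over $\mathcal A_i$. Let $w_i$ be the sum of $u_t$ over the indices between $\mathcal A_i$ and $\mathcal A_{i+1}$, where $w_\ell$ takes all indices after $\mathcal A_\ell$, including $T+1$. Put $v=\sum_iv_i$ and $w=\sum_iw_i$. The vectors $v_1,w_1,\dots,v_\ell,w_\ell$ are pairwise orthogonal, and $\|v\|^2+\|w\|^2\le G$.

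**Lemma 1.** *Let $K=\sum_{i\le j}v_iw_j^\top$ and $C=-(K+K^\top)$. Then*

$$\sum_{t\in\mathcal A}(B_t-B_{t-1})=-v^\top\Sigma v-2\sum_{i\le j}v_i^\top\Sigma w_j=-v^\top\Sigma v+\operatorname{tr}(\Sigma C). \tag{8}$$

*Proof.* Just before run $i$ the error is $\sum_{j\ge i}(v_j+w_j)$, and the run subtracts $v_i$ from it. The bias therefore changes by

$$-v_i^\top\Sigma v_i-2\sum_{j>i}v_i^\top\Sigma v_j-2\sum_{j\ge i}v_i^\top\Sigma w_j .$$

Sum over $i$. □

For $T=1$ this is Theorem 1 of Raghunathan et al. (2020).

The row and column spaces of $K$ are orthogonal subspaces of $N$, each of dimension at most $\ell$. So $K$ has rank at most $k$. By the singular value decomposition, the eigenvalues of $C$ on $N$ are $\pm s_1(K),\dots,\pm s_k(K)$ and $r-2k$ zeros. Inequality (5) gives

$$\operatorname{tr}(\Sigma C)\le\sum_{j=1}^k\delta_j\,s_j(K), \tag{9}$$

with equality after a suitable orthogonal map of $N$ is applied to all the $v_i$ and $w_i$.

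### A.3 Singular values of $K$

The next bound depends neither on the number of runs nor on how the norm is distributed among them.

**Lemma 2.** *For every $p\ge1$, $\ \sum_{j\le p}s_j(K)\le\big(\frac2\pi h_p+\frac34\big)\|v\|\|w\|$.*

*Proof.* If $v=0$ or $w=0$ then $K=0$. Otherwise rescale so that $\|v\|=\|w\|=1$. Write $\|\cdot\|_{(p)}$ for the sum of the $p$ largest singular values. This is a norm, bounded by the trace norm and by $p$ times the operator norm.

*Passing to an integral operator.* Partition $[0,1)$ into intervals $I_i$ of lengths $\|v_i\|^2$, and again into intervals $J_j$ of lengths $\|w_j\|^2$. The maps $v_i\mapsto\mathbf 1_{I_i}$ and $w_j\mapsto\mathbf 1_{J_j}$ extend to linear isometries. So $K$ has the same nonzero singular values as the operator on $L^2[0,1)$ with kernel

$$g(x,y)=\sum_{i\le j}\mathbf 1_{I_i}(x)\mathbf 1_{J_j}(y).$$

Lay the intervals end to end along $[0,2)$ in the order $I_1,J_1,I_2,J_2,\dots$. Let $a(x)$ be the resulting position of $x\in\bigcup_iI_i$, and $b(y)$ that of $y\in\bigcup_jJ_j$. Then $g(x,y)=\mathbf 1\{a(x)<b(y)\}$.

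Cut $[0,2)$ into $n=2p$ equal cells, numbered from left to right. Let $c(x)$ and $c'(y)$ be the numbers of the cells containing $a(x)$ and $b(y)$. Then

$$g=\tfrac12+\tfrac12g_1+g_2,\qquad g_1(x,y)=\operatorname{sgn}\big(c'(y)-c(x)\big),$$

where $g_2=\pm\frac12$ on $\{c(x)=c'(y)\}$ and $g_2=0$ elsewhere. The constant kernel $\frac12$ has trace norm $\frac12$.

*The term $g_2$.* The sets $\{c=q\}$ and $\{c'=q\}$ have measures summing to $2/n$, so their product has area at most $1/n^2$. Thus $g_2$ is an orthogonal direct sum of blocks, each of Hilbert–Schmidt norm at most $1/(2n)$. It follows that $\|g_2\|_{(p)}\le p/(2n)=\frac14$.

*The term $g_1$.* For $1\le q<n$, the vectors $(\sin(q\pi z/n))_{z=1}^{n-1}$ form an orthogonal basis of $\mathbb R^{n-1}$, each with squared norm $n/2$. The entries of the $q$th vector sum to $\cot(q\pi/(2n))$ for odd $q$, and to zero for even $q$. Expanding the all-ones vector in this basis gives, for all integers $|z|<n$,

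$$\operatorname{sgn}z=\frac2n\sum_{j=1}^p\cot(\omega_j/2)\sin(\omega_jz),\qquad\omega_j=\frac{(2j-1)\pi}{n}.$$

By Euler's formula, the kernel $\sin(\omega_j(c'(y)-c(x)))$ is the average of two complex rank-one kernels of norm one. Its trace norm is therefore at most one. Since $0<\cot(\omega_j/2)\le2/\omega_j$, we obtain $\|g_1\|_{(p)}\le\frac4\pi h_p$.

The triangle inequality now gives $\|g\|_{(p)}\le\frac12+\frac2\pi h_p+\frac14$. □

### A.4 Proof of Theorem 1

**Upper bound.** Let $\mathcal A$ be the set of rounds in which the bias increases. If it is empty there is nothing to prove. Put $\Delta_p=\delta_p-\delta_{p+1}$ for $p<k$, and $\Delta_k=\delta_k$. These numbers are nonnegative. Summation by parts and Lemma 2 give

$$\sum_{j\le k}\delta_js_j(K)=\sum_{p\le k}\Delta_p\sum_{j\le p}s_j(K)\le\big(2S_T+\tfrac34\delta_1\big)\|v\|\|w\|.$$

By (8) and (9),

$$H_T\le2\big(S_T+\tfrac38\delta_1\big)\|v\|\|w\|-\lambda_r\|v\|^2 .$$

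The upper bound in (3) follows from (6).

**Lower bound for some $\theta^\star$.** We may assume $G>0$ and $\delta_1>0$. Take orthonormal $f_1,\dots,f_{2k}\in N$ and $\alpha,\beta>0$ with $\alpha^2+\beta^2=G$. Set

$$v_i=\frac{\alpha}{\sqrt k}f_{2i-1},\qquad w_i=\frac{\beta}{\sqrt k}f_{2i}\qquad(1\le i\le k).$$

Suppose $e_0=v+w$. Add the point $f_t$ in round $t$ for $t\le2k-1$, which is possible since $2k-1\le T$, and repeat an old point in any later round. The $v_i$ and $w_i$ are then exactly the vectors of Section A.2 for $\mathcal A=\{1,3,\dots,2k-1\}$.

In these bases $K=(\alpha\beta/k)U$, where $U$ is the $k\times k$ upper triangular matrix of ones. The matrix $(U^\top U)^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. With $\varphi_j=(2j-1)\pi/(2k+1)$, its eigenvectors are $(\sin z\varphi_j)_{z=1}^k$ and its eigenvalues are $4\sin^2(\varphi_j/2)$. So $s_j(U)\ge1/\varphi_j$. Also $s_1(U)\le k$. Therefore

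$$s_j(K)\ge\frac{2\alpha\beta}{\pi(2j-1)},\qquad\|C\|_{\rm op}=s_1(K)\le\alpha\beta .$$

Choose the frame $(f_t)$ so that (9) is an equality. Then

$$\operatorname{tr}(\Sigma C)\ge2\alpha\beta S_T. \tag{10}$$

For any $\theta^\star$ with $\Pi_0\theta^\star=v+w$, Lemma 1 gives $H_T\ge2\alpha\beta S_T-\lambda_1\alpha^2$. Choosing $\alpha,\beta$ as in (6) proves the lower bound in (b).

**Lower bound for every $\theta^\star$.** Now $e_0$ is prescribed, and we may assume $S_T>\delta_1$. Start from a frame satisfying (10). Since $\|v+w\|=\|e_0\|$, either these vectors coincide or a reflection $O=I-2zz^\top$, with $z\in N$ a unit vector, maps $v+w$ to $e_0$. In the second case, working on $N$,

$$O\Sigma_NO-\Sigma_N=-2(zy^\top+yz^\top),\qquad y=(I-zz^\top)\Big(\Sigma_N-\frac{\lambda_1+\lambda_r}2I\Big)z,$$

and $\|y\|\le\delta_1/2$. Replacing each $f_t$ by $Of_t$ replaces $C$ by $OCO$, and

$$\operatorname{tr}(\Sigma\,OCO)=\operatorname{tr}(\Sigma C)-4y^\top Cz\ge2\alpha\beta(S_T-\delta_1).$$

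In both cases Lemma 1 gives $H_T\ge2\alpha\beta(S_T-\delta_1)-\lambda_1\alpha^2$ for the prescribed $\theta^\star$. Choosing $\alpha,\beta$ as in (6) completes the proof of (3).

**Remaining claims.** By the Lipschitz properties of $F$, the two bounds in (3) lie between $(F(\lambda_1,S_T)-\delta_1)G$ and $(F(\lambda_1,S_T)+\frac78\delta_1)G$. This proves (4). The claim about their ratio follows from (7). Finally, $S_T\ge\delta_1/\pi$, so (7) bounds the ratio in (b) by $(1+3\pi/8)^2(1+\pi)<20$. □

### A.5 Proof of Corollary 1

Since $F(\lambda,\tau)\le\tau$ and $\frac1\pi+\frac38<0.7$, Theorem 1 gives

$$H_T\le\Big(\frac{h_k}\pi+\frac38\Big)\delta_1G\le\delta_1L(T)\,G.$$

The example of Section 3.1.1 has $G=1$, $\delta_1\le2$ and $H_T=\frac1\pi\log T+O(1)$. So the constant is optimal. □

### A.6 Proof of Proposition 1

Normalize $G=1$. Write $e_0=v+w$ with $w=e_1$, and let $q=\|v\|^2$. Every orthogonal pair $v,w\in N$ with $\|v\|^2+\|w\|^2=1$ arises in this way, by adding the point $v$. We have

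$$B_1-B_0=\operatorname{tr}\big(\Sigma(ww^\top-e_0e_0^\top)\big).$$

The matrix $ww^\top-e_0e_0^\top$ has eigenvalues $\frac12(-q\pm\sqrt{4q-3q^2})$, and its other eigenvalues are zero. By (5) and its equality case, the largest increase for a given $q$ is

$$\tfrac12\Big(\delta_1\sqrt{4q-3q^2}-sq\Big),\qquad s=\lambda_1+\lambda_r .$$

Substituting $q=\frac23(1-\cos\omega)$ with $0\le\omega\le2\pi/3$ turns this into $\frac13(\sqrt3\,\delta_1\sin\omega+s\cos\omega-s)$. Its maximum is attained in $[0,\pi/2]$ and equals $\frac13(\sqrt{s^2+3\delta_1^2}-s)$. Since $s\ge\delta_1$, we have $s^2+3\delta_1^2\le(s+\delta_1)^2$, with equality when $\lambda_r=0$. □

### A.7 Proof of Proposition 2

Assume that the bound is positive, and put $n=2k-1$. Let $f_1,\dots,f_n$ be the points used in Section A.4. They satisfy $a_t:=f_t^\top\theta^\star>0$.

(a) For $t\le n$ define

$$\tilde x_t=x+\varepsilon_t\Big(f_t-a_t\frac{\hat\theta_{\rm std}}{\|\hat\theta_{\rm std}\|^2}\Big).$$

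Choose $\varepsilon_t>0$ so that $\|\tilde x_t-x\|\le\varepsilon$ and $\varepsilon_ta_t$ is strictly decreasing. Since $\hat\theta_{\rm std}^\top\theta^\star=\|\hat\theta_{\rm std}\|^2$, each $\tilde x_t$ has the same label as $x$. Both $x$ and $\hat\theta_{\rm std}$ lie in the row space of $X_{\rm std}$, so adding $\tilde x_t$ has the same effect as adding $f_t$. Once $\tilde x_1,\dots,\tilde x_{t-1}$ have been added, the residual at $\tilde x_s$ is $\tilde x_s^\top e_{t-1}=\varepsilon_sa_s\mathbf 1\{s\ge t\}$. The procedure therefore selects $\tilde x_t$ in round $t$.

(b) Let $x_s=\sum_{j\le n}\eta^jg_{sj}f_j$, where the $g_{sj}$ are independent standard Gaussians and $\eta>0$. For $t\le n$, the matrix $\Gamma=(g_{sj})_{s,j\le t}$ is almost surely invertible. Multiply the matrix with rows $x_1,\dots,x_t$ on the left by $\operatorname{diag}(\eta^{-1},\dots,\eta^{-t})\Gamma^{-1}$. The row space is unchanged, and row $i$ becomes $f_i+\sum_{j>t}\eta^{j-i}c_{ij}f_j$, with $c_{ij}$ independent of $\eta$.

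As $\eta\to0$, the projection $\Pi_t$ therefore converges almost surely to the projection obtained by adding $f_1,\dots,f_t$. Since $0\le B_t\le\lambda_1G$, bounded convergence shows that $\mathbb EB_t$ converges to the bias in Section A.4 for each $t\le n$. □

## B Analysis of ridge regression

*Proof of Theorem 2.* We have $I\succeq Q_0\succeq\dots\succeq Q_T\succ0$, and

$$B(\hat\theta_t^\nu)=\theta^{\star\top}Q_t\Sigma Q_t\theta^\star,\qquad V(\hat\theta^\nu_t)=\frac{\sigma^2}\nu\operatorname{tr}\big(\Sigma(Q_t-Q_t^2)\big).$$

**Upper bound on the bias.** Let $W$ be the $d(T+1)\times d$ matrix that stacks the blocks $(Q_{t-1}-Q_t)^{1/2}$ for $1\le t\le T$, followed by $Q_T^{1/2}$. Let $P_t$ be the projection that sets the first $t$ blocks to zero. Then $W^\top P_tW=Q_t$, so

$$B(\hat\theta^\nu_t)=(P_tW\theta^\star)^\top(W\Sigma W^\top)(P_tW\theta^\star). \tag{11}$$

This is the bias sequence of a minimum norm problem with no standard data, true model $W\theta^\star$ and test covariance $W\Sigma W^\top$. Its complexity gap is $G^\nu$. Its spectrum is $\mu_1,\dots,\mu_d$ followed by at least $d$ zeros. The quantities $\delta_1$ and $S_T$ of that problem are thus $\mu_1$ and $S_T^\nu$. Theorem 1 gives the upper bound, and Corollary 1 bounds the same total harm by $L(T)\mu_1G^\nu$.

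**Lower bound on the bias.** Now let $W$ be the $2d\times d$ matrix that stacks $Q_0^{1/2}$ and a zero block. Theorem 1 provides decreasing projections $I=P_0\succeq\dots\succeq P_T$ for which the right side of (11) has total harm at least $(F(\mu_1,S_T^\nu)-\mu_1)G^\nu$. For $0<\eta<1$, the matrices

$$Q_t=(1-\eta)W^\top P_tW+\eta Q_0$$

are positive definite, decrease in $t$, and start at the given $Q_0$. They are realized by batches with Gram matrices $\nu(Q_t^{-1}-Q_{t-1}^{-1})\succeq0$. Letting $\eta\to0$ gives the lower bound.

**Variance.** Return to the first choice of $W$ and $P_t$, and write $\Sigma=\sum_iz_iz_i^\top$. Then

$$V(\hat\theta^\nu_t)=\frac{\sigma^2}\nu\sum_i(P_tWz_i)^\top(I-WW^\top)(P_tWz_i).$$

Since $W^\top W=Q_0\preceq I$, we have $0\preceq I-WW^\top\preceq I$. By Corollary 1, the $i$th summand has total harm at most $L(T)\,z_i^\top Q_0z_i$. Total harm is subadditive, so summing over $i$ and adding the bound for the bias finishes the proof. □

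## C Lower bounds for other estimators

### C.1 Proof of Theorem 3

Take the frame $f_1,\dots,f_{2k}$ satisfying (10) with $\alpha=\beta=\sqrt{G/2}$, so that $\operatorname{tr}(\Sigma C)\ge S_TG$. Extend it to an orthonormal basis $f_1,\dots,f_r$ of $N$. Put $e=v+w$ and $n=2k-1$. Round $t\le n$ adds $f_t$, and later rounds repeat an old point.

For $\zeta\in\{\pm1\}^r$, let $D_\zeta$ map $f_j$ to $\zeta_jf_j$ and fix $N^\perp$. Let $J$ be the map of this form that negates exactly $f_1,f_3,\dots,f_n$. Put $\Sigma^0=\Sigma$ and $\Sigma^1=J\Sigma J$. The family consists of the pairs

$$\theta^\star=\hat\theta_{\rm std}+D_\zeta e,\qquad\Sigma'=D_\zeta\Sigma^bD_\zeta\qquad(\zeta\in\{\pm1\}^r,\ b\in\{0,1\}).$$

We bound the total harm averaged over uniform $\zeta$ and $b$. By conditioning on its internal randomness, we may assume that the procedure is deterministic.

Let $z_t=\Pi_t\tilde\theta_t$. This vector lies in the span of $f_{t+1},\dots,f_r$ and depends only on $\zeta_1,\dots,\zeta_t$. Also $z_0=0$. Interpolation gives $\theta^\star-\tilde\theta_t=D_\zeta\Pi_te-z_t$, so the risk in round $t$ is

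$$(\Pi_te-D_\zeta z_t)^\top\Sigma^b(\Pi_te-D_\zeta z_t).$$

Averaging first over $\zeta_{t+1},\dots,\zeta_r$ shows that its mean over $\zeta$ is $B_t^b+q_t$, where

$$B_t^b=(\Pi_te)^\top\Sigma^b(\Pi_te),\qquad q_t=\sum_{j>t}(f_j^\top\Sigma f_j)\,\mathbb E(f_j^\top z_t)^2 .$$

The term $q_t$ is nonnegative and does not depend on $b$, and $q_0=0$.

Total harm is at least the sum of the increments over any fixed set of rounds. Use the odd rounds $t\le n$ when $b=0$, and the even rounds $t\le n$ when $b=1$. The increments of $q_t$ then telescope to $q_n\ge0$. So twice the average total harm is at least

$$\sum_{t\text{ odd}}(B^0_t-B^0_{t-1})+\sum_{t\text{ even}}(B^1_t-B^1_{t-1}).$$

By Lemma 1, $\sum_{t\text{ odd}}(B_t^b-B_{t-1}^b)=-v^\top\Sigma v+(-1)^b\operatorname{tr}(\Sigma C)$. The last display therefore equals

$$2\operatorname{tr}(\Sigma C)+B^1_n-B_0^1\ \ge\ (2S_T-\lambda_1)\,G .$$

Some pair in the family attains at least the average. □

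### C.2 Proof of Theorem 4(a)

**A list that detects non-linearity.** We first find $\xi_1,\dots,\xi_n\in\mathbb R$ with

$$\sum_i\psi'(\xi_i)=0\qquad\text{and}\qquad\bar\xi:=\frac1n\sum_i\xi_i\ne0 .$$

The derivative $\psi'$ is continuous and strictly increasing, with $\psi'(0)=0$. Let $\chi$ be its inverse, defined on an open interval containing $0$. Suppose that no such list exists. If $g>0>g'$ lie in this interval and $pg+qg'=0$ for positive integers $p,q$, then $p\chi(g)+q\chi(g')=0$. Hence $\chi(g)/g=\chi(g')/g'$. By continuity this holds for all $g>0>g'$ in the interval. So $\chi$ is linear and $\psi$ is quadratic, a contradiction.

**The construction.** In this proof let $k=\lceil T/2\rceil$, and put

$$\kappa=\frac1n\sum_i\xi_i\psi'(\xi_i)>0,\qquad b=1+\frac{\kappa}{\psi'(1)},\qquad a=\frac{2b\sqrt k}{\bar\xi}.$$

A parameter vector consists of blocks $0,1,\dots,k$, each a real function on $\Omega=\{1,\dots,n\}^k$. We divide all inner products by $|\Omega|$, which does not affect the claim. Let $\xi^{(i)}(\omega)=\xi_{\omega_i}$. These functions are independent under the uniform distribution on $\Omega$. Identifying numbers with constant functions, define

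$$\theta_{2i-1}=(\xi^{(i)};\underbrace{b,\dots,b}_{i-1},1,0,\dots,0),\qquad\theta_{2i}=(0;\underbrace{b,\dots,b}_{i},0,\dots,0),\qquad\theta^\star=(-a;b,\dots,b).$$

Take $X_{\rm std}=0$, so that the initial estimator is $\theta_0=0$. In round $t\le2k-1$, add the point $x_t=\nabla\phi(\theta_t)$. Any later round repeats an old point.

**The estimator in round $t$ is $\theta_t$.** We claim that $\langle x_t,\theta-\theta_t\rangle=0$ whenever $\theta=\theta^\star$ or $\theta=\theta_s$ with $s>t$.

- For $t=2i$, the vector $x_t$ is supported on blocks $1,\dots,i$, where $\theta$ and $\theta_t$ agree.
- For $t=2i-1$, only blocks $0$ and $i$ contribute. Block $0$ of $\theta$ is independent of $\xi^{(i)}$, and $\psi'(\xi^{(i)})$ has mean zero, so block $0$ contributes $-\kappa$. Block $i$ contributes $\psi'(1)(b-1)=\kappa$.

It follows that $\langle x_s,\theta_t\rangle=\langle x_s,\theta_s\rangle=\langle x_s,\theta^\star\rangle$ for all $s\le t$. So $\theta_t$ interpolates the data of round $t$. Its gradient $x_t$ lies in the row space of $X_t$, so $\theta_t$ is the unique constrained minimizer.

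**The harm.** In round $2i-1$ only blocks $0$ and $i$ change. With $\Sigma=I$, the risk increases by

$$\frac1n\sum_j\xi_j^2+2a\bar\xi+(b-1)^2-b^2\ \ge\ 4b\sqrt k-2b\ \ge\ 2b\sqrt k .$$

The total harm is thus at least $2bk^{3/2}$, while $\|\theta^\star-\theta_0\|^2=kb^2(1+4/\bar\xi^2)$. The ratio is at least $c_\psi\sqrt T$, with $c_\psi=\sqrt2/\big(b(1+4/\bar\xi^2)\big)$. □

### C.3 Proof of Theorem 4(b)

If $\theta$ interpolates the data of round $t$, optimality of $\theta_t$ gives $\langle\nabla\phi(\theta_t),\theta-\theta_t\rangle=0$. Hence

$$\tfrac\mu2\|\theta-\theta_t\|^2\le\phi(\theta)-\phi(\theta_t)\le\tfrac M2\|\theta-\theta_t\|^2 .$$

Put $E=(M/\mu)\|\theta^\star-\theta_0\|^2$. Since $\phi(\theta_0)\le\dots\le\phi(\theta_T)\le\phi(\theta^\star)$, we obtain

$$\|\theta^\star-\theta_t\|^2\le E,\qquad\sum_t\|\theta_t-\theta_{t-1}\|^2\le E.$$

All these differences lie in $N$. Expanding the quadratic gives

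$$R(\theta_t)-R(\theta_{t-1})\le-2(\theta_t-\theta_{t-1})^\top\Sigma(\theta^\star-\theta_t)\le2\lambda_1\sqrt E\,\|\theta_t-\theta_{t-1}\|.$$

By Cauchy–Schwarz, the total harm is at most $2\lambda_1E\sqrt T$. □

## D Analysis of X-regularization

*Proof of Theorem 5.* Every interpolant satisfies $\theta-\hat\theta_{\rm std}\in N$. In the coordinates $\hat\Sigma_N^{1/2}(\theta-\hat\theta_{\rm std})$, X-regularization is minimum norm interpolation in dimension $r$, with no standard data and test covariance

$$\tilde\Sigma=\hat\Sigma_N^{-1/2}\Sigma_N\hat\Sigma_N^{-1/2}.$$

Every augmentation in these coordinates comes from one in the original coordinates, so both bounds of Theorem 1 apply. Below, $\lambda_j$, $\delta_j$, $S_T$ and $G$ refer to the transformed problem. In particular,

$$\lambda_rG\le R(\hat\theta_{\rm std})\le\lambda_1G. \tag{12}$$

(a) Here $\lambda_r\ge\frac12$ and $\delta_1\le2\varepsilon$, so $S_T+\frac38\delta_1\le2\varepsilon L(T)$. Combining (3), the bound $F(\lambda,\tau)\le\tau^2/\lambda$ and (12) gives the claim.

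(b) The eigenvalues of $\tilde\Sigma$ are the reciprocals of those of $\Sigma_N^{-1/2}\hat\Sigma_N\Sigma_N^{-1/2}=Z^\top Z/m$, where $Z$ is an $m\times r$ matrix of independent standard Gaussians. Put $a=\sqrt{r/m}$, which tends to zero. We use two published results.

- For every $u>0$, with probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ lie in $[\sqrt m-\sqrt r-u,\ \sqrt m+\sqrt r+u]$ (Davidson and Szarek, 2001, Theorem II.13).
- As $r\to\infty$ and $r/m\to0$, the empirical spectral distribution of $(Z^\top Z/m-I)/a$ converges weakly, in probability, to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

The first result with $u=r^{1/4}$ shows that $\lambda_1,\lambda_r=1+o_P(1)$ and $\delta_1\le(4+o_P(1))a$. Hence

$$S_T\le(4+o_P(1))\,\frac{a\,h_k}\pi.$$

Fix $\eta\in(0,1)$. By the second result there is $c\in(0,\frac12)$ such that, with probability tending to one, at least $cr$ eigenvalues of $Z^\top Z/m$ exceed $1+(2-\eta)a$, and at least $cr$ lie below $1-(2-\eta)a$. Since $(1-x)^{-1}-(1+x)^{-1}\ge2x$ for $0\le x<1$, on this event $\delta_j\ge(4-2\eta)a$ for all $j\le cr$. Hence

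$$S_T\ge(4-2\eta)\,\frac{a\,h_{\lfloor ck\rfloor}}\pi .$$

As $k\to\infty$ and $\eta$ is arbitrary, we conclude that

$$S_T=(1+o_P(1))\,\frac2\pi\,a\log k,\qquad\delta_1/S_T=o_P(1).$$

The formula $F=\tau^2/D$ of Section A.1 shows that multiplying both arguments of $F$ by factors $1+o_P(1)$ changes its value by a factor $1+o_P(1)$. Both bounds in (3) therefore equal $(1+o_P(1))F(1,\frac2\pi a\log k)\,G$. By (12), $G=(1+o_P(1))R(\hat\theta_{\rm std})$ uniformly in $\theta^\star$. □
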